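# Counting control sets with nonempty interior on homogeneous spaces and for solvable control systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of control sets with nonempty interior of a control system whose vector fields are complete and satisfy the Lie algebra rank condition on a connected $n$-dimensional manifold. If the vector fields generate a finite dimensional Lie algebra, the manifold is a homogeneous space $G/H$ of the system group, and there are at most $2^n\kappa(G)$ such sets. Here $\kappa(G)$ is the number of components of a minimal parabolic subgroup of $G$ modulo its radical, and the closed subgroup $H$ is arbitrary. The bound is attained for every $n$ and every finite value of $\kappa$, and finiteness fails for every group with $\kappa(G)=\infty$. If the vector fields are analytic and generate a solvable Lie algebra, of finite or infinite dimension, the sharp bound is $2^n$.

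## 1 Introduction

Linear control systems on Lie groups go back to Markus [19] and to Ayala and Tirao [5]. Much of their interest comes from Jouan's theorem [14]: a transitive control-affine system whose vector fields are complete and generate a finite dimensional Lie algebra is equivalent to a linear system on a Lie group or on a homogeneous space. One would therefore like to understand control sets, the maximal regions of approximate controllability, throughout this class. The first question is how many there can be.

When the state space is the group itself, much is known. Ayala and Da Silva [1] computed the control sets on the two dimensional solvable group and found exactly one under the Lie algebra rank condition. On solvable groups of any dimension, uniqueness of the control set with nonempty interior was proved under additional hypotheses in [4, 10], and recently in [11] whenever such a set exists. On semisimple groups there may be several [2].

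Compact homogeneous spaces have also been studied extensively. There are at most $d$ control sets with nonempty interior on the projective space of $\mathbb R^d$ [8, Theorem 7.1.1]. San Martin and Tonelli [22] parametrized those on flag manifolds by double cosets of the Weyl group, and other compact spaces are considered in [6]. For the remaining noncompact spaces, the results we know of concern particular spaces, as in [3], or use spectral assumptions, as in [9]. We know of no general finiteness theorem.

Our starting point is the main computation of [1]. The control set of $\dot x=u\alpha x$, $\dot y=by+ux$, with $\alpha b\ne0$, is obtained there as a union of rays. In the coordinate $z=(\alpha y/x-1)/b$, the rays move according to
$$\dot z=1+(b-u\alpha)z. \tag{1}$$
When $b-u\alpha$ takes both signs, (1) has two control sets with nonempty interior, although the system on the group has only one. Products of such systems have $2^n$ in dimension $n$.

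We prove that this is the maximum among all complete analytic systems that satisfy the rank condition and generate a solvable Lie algebra, even an infinite dimensional one. For a system generating a connected Lie group $G$ and evolving on $G/H$, we prove the bound $2^n\kappa(G)$. The factor $\kappa(G)$ depends only on $G$ modulo its radical and is finite for every matrix group. The space need not be compact, and $H$ need not be connected or algebraic. For instance, $H$ may be any discrete subgroup. When $\kappa(G)=\infty$, there are systems with infinitely many control sets with nonempty interior. We also bound the number of positively invariant control sets, and the number of control sets of each stability index.

The proofs attach to each control set the stable and center-unstable subspaces of a periodic trajectory and transport them to a common vector space. Transversality between subspaces coming from two control sets then forces a connection between them, up to a finite ambiguity in the semisimple case. An exterior algebra argument from extremal set theory gives the count.

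Section 2 introduces the two classes of systems, the periodic trajectories that we use, and two counting lemmas. Section 3 states the theorems and treats in turn solvable normal subgroups, semisimple groups and general Lie groups. It ends with the systems that attain the bounds.

## 2 Preliminaries

### 2.1 Control systems and their control sets

Let $M$ be a connected manifold of dimension $n$. We consider systems
$$\dot x(t)=f_{u(t)}(x(t)),\qquad u(t)\in\Omega, \tag{$\Sigma$}$$
with piecewise constant controls and an arbitrary control range $\Omega$. **We assume throughout that the smooth vector fields $f_u$ are complete and satisfy the Lie algebra rank condition (LARC):** the Lie algebra $\mathcal L$ that they generate spans every tangent space.

The flows of the $f_u$ generate the *system group*, which is transitive on $M$. The flows with nonnegative times generate the *system semigroup* $S_\Sigma$. The positive orbit of $x$ is $\mathcal O^+(x)=S_\Sigma x$.

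A *control set* is a nonempty set $\mathcal C\subset M$ that is maximal with the following properties: from each of its points some trajectory stays in $\mathcal C$ for all positive times, and $\mathcal C\subset\operatorname{cl}\mathcal O^+(x)$ for all $x\in\mathcal C$. It is *positively invariant* if $S_\Sigma\mathcal C\subset\mathcal C$. In that case it has nonempty interior, by the LARC. We use two standard facts [8, Chapter 3]:

- $\operatorname{int}\mathcal C\subset\mathcal O^+(x)$ for every $x\in\mathcal C$;
- two control sets containing mutually reachable points coincide.

### 2.2 Systems on homogeneous spaces and solvable systems

Let $G$ be a connected Lie group with Lie algebra $\mathfrak g$. We call $\Sigma$ a *$G$-system* if $M=G/H$ for a closed subgroup $H$ and the flow of $f_u$ is the action of $\exp(tX_u)$, where the elements $X_u$ generate $\mathfrak g$. We then regard $S_\Sigma$ as a subset of $G$. By Palais' theorem [20], every system with $\dim\mathcal L<\infty$ is a $G$-system for its system group $G$.

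Let $R$ be the radical of $G$. Take an Iwasawa decomposition $G/R=KAN$, and let $K_{\mathfrak a}$ be the centralizer in $K$ of the Lie algebra $\mathfrak a$ of $A$. A subscript $0$ on a group denotes its identity component. We put
$$F=K_{\mathfrak a}/(K_{\mathfrak a})_0,\qquad \kappa(G)=|F|.$$
Thus $\kappa(G)$ counts the components of the minimal parabolic subgroup $K_{\mathfrak a}AN$. It equals $1$ if $G$ is solvable, compact or complex. It is finite if $G/R$ has finite center, in particular if $G$ is a matrix group.

We call $\Sigma$ *solvable* if $M$ and the $f_u$ are real analytic and $\mathcal L$ is solvable, of any dimension. Linear systems on homogeneous spaces of solvable Lie groups are of this kind when they satisfy the LARC. So are, under the LARC, the triangular systems on $\mathbb R^n$
$$\dot x_j=a_j(x_1,\dots,x_{j-1},u)\,x_j+b_j(x_1,\dots,x_{j-1},u),\qquad j=1,\dots,n,$$
with arbitrary coefficients analytic in the state.

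**2.1 Lemma:** *The system group of a solvable system is solvable.*

**Proof:** Suppose that the derived algebra $\mathcal L^{(l)}$ vanishes. In the $l$-th derived commutator word, replace each letter by a product of flows $e^{t_if_{u_i}}$ with independent times. This gives an analytic map $\Phi:\mathbb R^r\times M\to M$.

The Taylor series of $\Phi$ at $\mathbf t=0$, as an operator on functions, is the corresponding word in the formal exponentials $\exp(t_if_{u_i})$. Let $\Gamma_j$ be the group of exponentials of formal series in $\mathbf t$ with coefficients in $\mathcal L^{(j)}$ and no constant term. The Baker–Campbell–Hausdorff formula gives $[\Gamma_j,\Gamma_j]\subset\Gamma_{j+1}$, so the word is trivial. By analyticity, $\Phi(\mathbf t,x)=x$ for all $\mathbf t$ and $x$. $\square$

### 2.3 Regular loops

We work with a group $G$ acting transitively on $M$ and a semigroup $S\subset G$, in one of two settings.

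**(L)** $G$ is a connected Lie group and $S$ is an open subsemigroup. A *regular loop* is a pair $(x,g)\in M\times S$ with $gx=x$. For a $G$-system we take $S=\operatorname{int}S_\Sigma$. This is a two-sided ideal of $S_\Sigma$ whose closure contains the identity $e$ [15].

**(A)** $G$ is the system group of an analytic system and $S=S_\Sigma$. The group acts by differentials on the bundle of frames of $TM$, and its orbits there are immersed submanifolds. A *regular loop* is a pair $(x,g)\in M\times S$ such that $gx=x$ and, for some frame $\omega$ at $x$, the frame $g\omega$ is interior to $S\omega$ in the manifold $G\omega$.

The *index* of a regular loop is the number of eigenvalues of $(dg)_x$ of modulus less than $1$, counted with multiplicity. For a control system, these are the stable Floquet multipliers of a periodic trajectory. A control set *has index $k$* if there is a regular loop of index $k$ at one of its interior points. It may have several indices. We use (L) for $G$-systems and (A) for solvable systems.

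A *smooth family* in $G$ is a map $\mathbf t\mapsto a_{\mathbf t}$ on some $\mathbb R^r$, given by a finite product of flows whose times depend smoothly on $\mathbf t$. The flows are one-parameter subgroups in (L), and flows of the $f_u$ in (A). In both settings, a regular loop $(x,g)$ has the following property.

> **(P)** If $a_{\mathbf t}$ is a smooth family with $a_0=e$, then for each small $\mathbf t$ some element of $S$ has the same value and differential at $x$ as $a_{\mathbf t}g$.

In (L) this holds because $S$ is open. In (A) it holds because $\mathbf t\mapsto a_{\mathbf t}g\omega$ is continuous into $G\omega$.

For a semigroup $T\subset G$, points $x,y$ are *$T$-equivalent* if $y\in Tx$ and $x\in Ty$. The point $x$ is *$T$-final* if $x\in Ty$ for every $y\in Tx$. We apply these terms to loops through their base points, and omit $T$ when $T=S$.

Two $T$-final points whose $T$-orbits meet are $T$-equivalent. If $Q$ is a normal subgroup of $G$, then $SQ=QS$ is a semigroup, and every final point is $SQ$-final.

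**2.2 Lemma:** *Let $\mathcal C$ be a control set of a $G$-system or of a solvable system, and let $x\in\operatorname{int}\mathcal C$. There is a regular loop $(x,g)$. If $\mathcal C$ is positively invariant, then $x$ is final.*

**Proof:** In (L), choose $s\in S$ so close to $e$ that $sx\in\mathcal C$. In (A), the lifted system on frames is analytic, so it satisfies the LARC on $G\omega$ by the Hermann–Nagano theorem. By Krener's theorem, $S\omega$ has interior points arbitrarily close to $\omega$; see [15, Chapters 2 and 3] for both results. Choose such a point $s\omega$ with $sx\in\mathcal C$.

In either case there is $s'\in S_\Sigma$ with $s'sx=x$, and $g=s's$ gives a regular loop.

If $\mathcal C$ is positively invariant and $y\in Sx$, then $y\in\mathcal C$. Hence $x=s''y$ for some $s''\in S_\Sigma$, and $x=gs''y\in Sy$. $\square$

Points of distinct control sets are inequivalent. It therefore suffices to bound the size of finite families of pairwise inequivalent regular loops.

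### 2.4 Two counting lemmas

The first lemma is the skew subspace form of Bollobás' two families theorem. The proof is Lovász's exterior algebra argument [18]; see also Frankl [12].

**2.3 Lemma:** *Let $\dim V=d$ and let $(I,\preceq)$ be a finite partially ordered set. For $i\in I$, let $V=U_i^+\oplus U_i^-$ with $\dim U_i^-=k$. If $U_i^++U_j^-=V$ implies $i\preceq j$, then $|I|\le\binom dk$.*

**Proof:** Let $\xi_i^\pm$ be the exterior product of a basis of $U_i^\pm$. In a linear order extending $\preceq$, the matrix $(\xi_i^+\wedge\xi_j^-)$ is triangular with nonzero diagonal. Hence the $\xi_j^-\in\Lambda^kV$ are linearly independent. $\square$

**2.4 Lemma:** *Let a finite group act on the right on a set and preserve a preorder $\rightsquigarrow$. If $y\rightsquigarrow y'\sigma$ and $y'\rightsquigarrow y\tau$, then $y'\sigma\rightsquigarrow y$.*

**Proof:** With $\rho=\tau\sigma$ we have $y\rightsquigarrow y'\sigma\rightsquigarrow y\rho$. Hence $y\rho\rightsquigarrow y\rho^2\rightsquigarrow\cdots\rightsquigarrow y$, since $\rho$ has finite order. $\square$

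## 3 The control sets of $G$-systems and of solvable systems

Our results are the following two theorems. The standing assumptions of completeness and the LARC apply to both.

**3.1 Theorem:** *Let $G$ be a connected Lie group.*

1. *If $\kappa(G)<\infty$, every $G$-system on an $n$-dimensional homogeneous space has at most $2^n\kappa(G)$ control sets with nonempty interior. At most $\binom nk\kappa(G)$ of them have index $k$, and at most $\kappa(G)$ are positively invariant.*
2. *If $\kappa(G)=\infty$, some $G$-system has infinitely many control sets with nonempty interior.*

*For all integers $n,\kappa\ge1$, there are a group $G$ with $\kappa(G)=\kappa$ and a $G$-system in dimension $n$ attaining all the bounds in item 1.*

**3.2 Theorem:** *An analytic system on an $n$-dimensional manifold that generates a solvable Lie algebra, of finite or infinite dimension, has at most $2^n$ control sets with nonempty interior. At most $\binom nk$ of them have index $k$, and at most one is positively invariant. These bounds are attained for every $n\ge1$.*

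We prove the upper bounds in the next three subsections and give the examples in the last one.

### 3.1 The case of a solvable normal subgroup

Here either (L) or (A) is in force. We count along the orbits of the derived series of a normal subgroup. Counting control sets fiber by fiber is an idea used in [7]. Our orbits need not be closed, so we do not form quotient manifolds.

Call a subgroup $Q\subset G$ *smoothly connected* if each of its elements is $q_1$ for a smooth family $q_t\in Q$ with $q_0=e$. The group $G$ has this property, as does its radical in setting (L). The property passes to commutator subgroups.

Fix a smoothly connected normal subgroup $Q$ and put $Q'=[Q,Q]$. Let $E_x$ be the set of $Q'$-orbits contained in $Qx$. The abelian group $Q/Q'$ acts transitively on $E_x$. Thus $E_x$ is an abelian group with zero element $Q'x$, on which $Q$ acts by translations. The next lemma adapts the usual developing construction for Lie foliations.

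**3.3 Lemma:** *The orbits of $Q$ and $Q'$ are the leaves of $G$-invariant foliations, with tangent distributions $\Delta\supset\Delta'$. Put $V_x=\Delta_x/\Delta'_x$, and let $a_*:V_x\to V_{ax}$ be the map induced by $a\in G$. There are surjective homomorphisms $\varepsilon_x:V_x\to E_x$ such that*
$$a\,\varepsilon_x(v)=\varepsilon_{ax}(a_*v),\qquad a\in G,\ v\in V_x. \tag{2}$$
*For each $x$ there are also a smooth family $q_{\mathbf t}\in Q$ with $q_0=e$ and a local submersion $w$ into $V_x$ with $w(0)=0$, such that $Q'q_{\mathbf t}x=\varepsilon_x(w(\mathbf t))$ for small $\mathbf t$.*

**Proof:** Let $\mathfrak q$ consist of the vector fields $\frac{d}{dt}\big|_0q_t$, for smooth one-parameter families in $Q$ with $q_0=e$. It is a $G$-invariant vector space. Its values form a $G$-invariant distribution $\Delta$, which has constant rank by transitivity. Differentiating $(q_t)_*Y$ for $Y\in\mathfrak q$ shows that $\Delta$ is involutive.

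The curves $t\mapsto q_ty$ are tangent to $\Delta$, as one sees from the families $\tau\mapsto q_{t+\tau}q_t^{-1}$. So every $Q$-orbit lies in a leaf. If the derivatives of $q^1_t,\dots,q^r_t$ give a basis of $\Delta_x$, put $q_{\mathbf t}=q^1_{t_1}\cdots q^r_{t_r}$. Then $\mathbf t\mapsto q_{\mathbf t}x$ parametrizes a neighborhood of $x$ in its leaf. The orbits are therefore open in the leaves, and so coincide with them. The same construction gives $\mathfrak q'$ and $\Delta'$ for $Q'$.

Differentiating $qq_tq^{-1}q_t^{-1}$ yields
$$q_*X-X\in\mathfrak q',\qquad q\in Q,\ X\in\mathfrak q. \tag{3}$$
A further differentiation shows that brackets of elements of $\mathfrak q$ take values in $\Delta'$.

Define a $V_x$-valued one-form $\theta_x$ on the leaf $Qx$ as follows. At $y=qx$, it is the projection $\Delta_y\to V_y$ followed by $q_*^{-1}$. By (3),
$$\theta_x(X(y))=X(x)\bmod\Delta'_x,\qquad X\in\mathfrak q.$$
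Hence $\theta_x$ is well defined, smooth and $Q$-invariant, with kernel $\Delta'$. It is closed, because $\theta_x(X)$ is constant and $\theta_x([X,Y])=0$ for $X,Y\in\mathfrak q$.

Near $x$ in the leaf, write $\theta_x=d\psi$ with $\psi(x)=0$. We may assume that the submersion $\psi$ has connected fibers, so that each fiber lies in one $Q'$-orbit. Define $\varepsilon_x$ near $0$ by $\varepsilon_x(\psi(y))=Q'y$, and put $w(\mathbf t)=\psi(q_{\mathbf t}x)$.

For small $\mathbf t$, the function $\psi\circ q_{\mathbf t}-\psi$ is constant near $x$. Thus
$$\psi(q_{\mathbf t}q_{\mathbf t'}x)=w(\mathbf t)+w(\mathbf t')$$
for small $\mathbf t,\mathbf t'$, and $\varepsilon_x$ is additive near $0$. It extends to a homomorphism by $\varepsilon_x(v)=j\,\varepsilon_x(v/j)$ for large integers $j$. The cosets of its image partition the connected leaf into open sets, so it is surjective.

Finally, $a\in G$ induces a group isomorphism $E_x\to E_{ax}$, and $a^*\theta_{ax}=a_*\circ\theta_x$. Hence (2) holds for small $v$, and by additivity for all $v$. $\square$

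We identify a subset of $E_x$ with the union of the corresponding orbits in $M$. For a regular loop $(x,g)$, write $V_x=V^+\oplus V^-$, where the eigenvalues of $g_*$ have modulus at least $1$ on $V^+$ and less than $1$ on $V^-$.

**3.4 Lemma:** *For a regular loop $(x,g)$, there is a neighborhood $W$ of $0$ in $V_x$ such that*
$$\varepsilon_x(V^++W)\subset SQ'x,\qquad \varepsilon_x(V^-)\subset(SQ')^{-1}x.$$

**Proof:** By (2), the action of an element of $G$ on $E_x$ depends only on its value and differential at $x$. Apply (P) to the family of Lemma 3.3. We obtain a ball $W$ centered at $0$ such that, for each $w\in W$, some $s\in S$ satisfies
$$s\,\varepsilon_x(v)=\varepsilon_x(g_*v+w)\qquad\text{for all }v\in V_x. \tag{4}$$
The rest is the classical argument for linear systems with bounded controls.

Iterating (4) from $0$ gives $\varepsilon_x(W+D)\subset SQ'x$, where
$$D=\bigcup_{l\ge1}\ \sum_{j=1}^l g_*^j(W\cap V^+).$$
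The set $D$ is convex and symmetric. If $D\neq V^+$, a nonzero linear functional $\xi$ on $V^+$ is bounded on $D$. Then $\sum_j\|\xi\circ g_*^j\|<\infty$, which is impossible because $g_*|_{V^+}$ has no eigenvalue of modulus less than $1$. So $D=V^+$.

If $v\in V^-$, then $-g_*^{j+1}v\in W$ for large $j$. Apply $g^j$, and then (4) with this value of $w$. This takes $\varepsilon_x(v)$ to $Q'x$. $\square$

**3.5 Proposition:** *Let $(x_i,g_i)$, $i\in I$, be finitely many regular loops that are pairwise $SQ$-equivalent and pairwise $SQ'$-inequivalent. Write $V_{x_i}=V_i^+\oplus V_i^-$ as above, and let $d=\dim V_{x_i}$.*

1. *If $\dim V_i^-=k$ for all $i$, then $|I|\le\binom dk$.*
2. *If all the $x_i$ are final, then $|I|\le1$.*

**Proof:** 1. Let $x$ be one of the $x_i$. Choose $a_i,b_i\in SQ$ with $a_ix_i=x$ and $b_ix=x_i$.

We first arrange that $(b_ia_i)_*V_i^+$ is complementary to $V_i^-$. Put $c=b_ia_i$, and let $\xi^\pm$ be the exterior product of a basis of $V_i^\pm$. By the Cayley–Hamilton theorem, the sequence $(c_*^j\xi^+)\wedge\xi^-$ satisfies a linear recurrence with nonzero constant coefficient. It is nonzero for $j=0$, hence also for some $j\ge1$. Replace $b_i$ by $c^{j-1}b_i$.

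Now $U_i^+=(a_i)_*V_i^+$ and $U_i^-=(b_i)_*^{-1}V_i^-$ are complementary in $V_x$. Write $a_i=q^{-1}s$ and $b_i=s'\tilde q$, with $q,\tilde q\in Q$ and $s,s'\in S$. By (2) and Lemma 3.4,
$$q\,\varepsilon_x(U_i^+)=s\,\varepsilon_{x_i}(V_i^+)\subset SQ'x_i,$$
$$\tilde q\,\varepsilon_x(U_i^-)=s'^{-1}\varepsilon_{x_i}(V_i^-)\subset(SQ')^{-1}x_i.$$
The sets on the left are cosets in $E_x$. If $U_i^++U_j^-=V_x$, every coset of $\varepsilon_x(U_i^+)$ meets every coset of $\varepsilon_x(U_j^-)$, since $\varepsilon_x$ is surjective. In that case $x_j\in SQ'x_i$.

By hypothesis, the relation $x_j\in SQ'x_i$ is a partial order on $I$. Lemma 2.3 gives the bound.

2. Suppose that $I$ contains distinct indices $1,2$. By $SQ$-equivalence, $Sx_2$ contains a point $y$ of some orbit $\varepsilon_{x_1}(v)$. For large $j$ we have $(g_1)_*^jv\in V_1^++W$. By Lemma 3.4, $g_1^jy$ lies in both $SQ'x_1$ and $SQ'x_2$. The points $x_1,x_2$ are $SQ'$-final, hence $SQ'$-equivalent, a contradiction. $\square$

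**3.6 Corollary:** *Let $R$ be a smoothly connected solvable normal subgroup whose orbits have dimension $r$. Consider a family of pairwise inequivalent regular loops that are all $SR$-equivalent. At most $\binom rk$ of them have exactly $k$ eigenvalues of modulus less than $1$ on the tangent space to the $R$-orbit. At most one is final.*

**Proof:** Let $R=R^{(0)}\supset\cdots\supset R^{(l)}=\{e\}$ be the derived series. The tangent spaces to its orbits form an invariant filtration, with quotients of dimensions $d_0,\dots,d_{l-1}$ adding up to $r$.

Fix numbers $k_j$ and consider the loops with $k_j$ eigenvalues of modulus less than $1$ on the $j$-th quotient, for each $j$. By Proposition 3.5, those in one $SR^{(j)}$-class fall into at most $\binom{d_j}{k_j}$ classes for $SR^{(j+1)}$. The first assertion follows from
$$\sum_{k_0+\cdots+k_{l-1}=k}\ \prod_j\binom{d_j}{k_j}=\binom rk.$$
The second follows by applying item 2 of the proposition at each step. $\square$

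**Proof of the upper bounds in Theorem 3.2:** By Lemma 2.1, we may take $R=G$ in Corollary 3.6. All points are $SG$-equivalent, because $SG=G$ is transitive. Lemma 2.2 now gives the bounds for index $k$ and for positively invariant control sets. Every control set with nonempty interior has at least one index, so there are at most $\sum_k\binom nk=2^n$ of them. $\square$

### 3.2 The case $G$ semisimple with finite center

We work in setting (L) and first recall some structure theory [13, 17]. Let $G=KAN$ be connected and semisimple, $\mathfrak a^+$ the open positive chamber, and $N^-$ the subgroup opposite to $N$. Put $B=(K_{\mathfrak a})_0AN$. The set $N^-K_{\mathfrak a}B$ is open and dense in $G$. The group $F$ acts on $G/B$ on the right, commuting with $G$.

For $Z\in\operatorname{cl}\mathfrak a^+$, let $N_Z^+$, $L_Z$ and $N_Z^-$ be the connected subgroups corresponding to the positive, zero and negative eigenvalues of $\operatorname{ad}Z$. They are normalized by $K_{\mathfrak a}$. The connected group $P_Z=L_ZN_Z^+$ contains $B$, and $N_Z^-K_{\mathfrak a}P_Z$ is dense in $G$.

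Every $g\in G$ has a Jordan decomposition
$$g=g_e\exp Z\exp Y \tag{5}$$
into commuting factors [13, Chapter IX, §7]. Here $\operatorname{Ad}g_e$ lies in a compact subgroup of $\operatorname{Ad}G$, the element $Z$ is conjugate into $\operatorname{cl}\mathfrak a^+$, and $\operatorname{ad}Y$ is nilpotent. We call $\exp Z$ the *hyperbolic part* of $g$.

If $Y\ne0$, the Jacobson–Morozov theorem gives an $\mathfrak{sl}_2$-triple $(Y,Y_0,Y_-)$, with $[Y_0,Y]=2Y$, in the reductive subalgebra that centralizes $g_e$ and $Z$. If $Y=0$, put $Y_0=Y_-=0$.

For the rest of this subsection $G$ has finite center, so $\operatorname{cl}\langle g_e\rangle$ is a compact abelian group. If $Z\in\operatorname{cl}\mathfrak a^+$, its identity component lies in $L_Z$. Hence some positive power of $g$ lies in $L_Z$.

The next lemma is a semigroup counterpart of [11, Theorem 3.9]. Its first part uses the finite order argument of [21, Lemma 4.1] and [11].

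**3.7 Lemma:** *Let $Z\in\operatorname{cl}\mathfrak a^+$, and let $g\in S\cap L_Z$ have hyperbolic part $\exp Z$. Then $\exp(lZ)\in S$ for some integer $l\ge1$. Moreover, for every $p\in P_Z$ there is an integer $j\ge1$ with $pg^j\in S$.*

**Proof:** Since $\exp Z$ is central in $L_Z$, the set
$$T=\{y\in L_Z:\ y\exp(lZ)\in S\text{ for some integer }l\ge1\}$$
is an open subsemigroup of $L_Z$. It contains $g_e\exp Y$. Elements of finite order are dense in $\operatorname{cl}\langle g_e\rangle$ and commute with $\exp Y$. Hence $\exp(rY)\in T$ for some $r\ge1$.

There are arbitrarily small $\delta>0$ for which $\exp(rY-\delta Y_-)$ has finite order. Indeed, $\operatorname{ad}(rY-\delta Y_-)$ is semisimple, its eigenvalues are integer multiples of $\sqrt{-r\delta}$, and the center is finite. Therefore $e\in T$, which is the first assertion.

Fix $l$ with $\exp(lZ)\in S$. The set $W=\{y\in L_Z:y\exp(lZ)\in S\}$ is a neighborhood of $e$ in $L_Z$, and $W^j\exp(jlZ)\subset S$. The sets $W^j$ increase, and every compact subset of the connected group $L_Z$ lies in one of them. The identity
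$$\exp(tY)=\exp\big(\tfrac12(\log t)Y_0\big)\exp(Y)\exp\big(-\tfrac12(\log t)Y_0\big)$$
shows that, for fixed $y\in L_Z$, the element $y\,g_e^{jl}\exp(jlY)$ is a product of $O(\log j)$ elements of $W$. It thus belongs to $W^j$ for large $j$, and $yg^{jl}\in S$.

Now let $p=y\nu$ with $y\in L_Z$ and $\nu\in N_Z^+$. Choose $r\ge1$ with $yg^r\in S$. Then
$$pg^{r+j}=(yg^r)\,g^{j-1}\,(g\nu_j),\qquad \nu_j=g^{-r-j}\nu g^{r+j}.$$
Since $\nu_j\to e$, we have $g\nu_j\in S$ for large $j$. $\square$

**3.8 Proposition:** *Let $G$ be semisimple with finite center, $M=G/H$, $n=\dim M$ and $\kappa=\kappa(G)$. Let $(x_i,g_i)$, $i\in I$, be finitely many pairwise inequivalent regular loops.*

1. *If all have index $k$, then $|I|\le\kappa\binom nk$.*
2. *If all are final, then $|I|\le\kappa$.*

**Proof:** Write $x_i=c_iH$. Replacing $g_i$ by a positive power does not change its index. We may therefore assume that
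$$g_i=b_i\gamma_ib_i^{-1},\qquad b_i\in G,\quad\gamma_i\in L_{Z_i},$$
where $\gamma_i$ has hyperbolic part $\exp Z_i$ and $Z_i\in\operatorname{cl}\mathfrak a^+$. Put
$$a_i=c_i^{-1}b_i,\qquad h_i=a_i\gamma_ia_i^{-1}\in H.$$
For $m\in K_{\mathfrak a}$ we are free to make the replacement
$$(b_i,a_i,\gamma_i)\longmapsto(b_im,\ a_im,\ m^{-1}\gamma_im), \tag{6}$$
which leaves $Z_i$ and $h_i$ unchanged.

Let $P_*$ be the closure of the subgroup generated by all the $P_{Z_i}$. It contains $B$ and is normalized by $K_{\mathfrak a}$. Define the open sets $O_i=Sb_iB\subset G$.

*Step 1: the action of $S$.* We claim that, for all $i,j$,
$$b_i\in O_i,\qquad O_iP_*=O_i,\qquad O_ia_i^{-1}\subset Sc_iH,\qquad O_i=O_jm\ \text{ for some }m\in K_{\mathfrak a}. \tag{7}$$
In particular, there are at most $\kappa$ different sets $O_i$, whatever the choices in (6). The group $P_*$ plays here the role of the flag type of [22].

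Apply Lemma 3.7 to $\gamma_i\in b_i^{-1}Sb_i$. For $p\in P_{Z_i}$ it gives an integer $r$ with
$$b_ipa_i^{-1}\in Sb_i\gamma_i^{-r}a_i^{-1}=Sc_ih_i^{-r}.$$
Since $B\subset P_{Z_i}$, we get $O_ia_i^{-1}\subset Sc_iH$.

The lemma also gives $\exp(lZ_i)\in b_i^{-1}Sb_i$. Applying it again to this element of $A$, we get $b_iP_{Z_i}\subset Sb_iA\subset O_i$. Thus $b_i\in O_i$ and $O_iP_{Z_i}=O_i$.

Since $S$ is open, it contains an element $s=b_j\exp(Z)b_j^{-1}$ with $Z\in\mathfrak a^+$. By density, $O_i$ contains an element $b_j\nu m$ with $\nu\in N^-$ and $m\in K_{\mathfrak a}$. In $G/B$,
$$s^rb_j\nu mB\longrightarrow b_jmB\qquad(r\to\infty).$$
The limit is fixed by $s$, so its backward orbit under $S$ is an open neighborhood of it. Hence $b_jmB$ belongs to the $S$-orbit of $b_iB$.

The same holds with $i$ and $j$ interchanged and another $m$. By Lemma 2.4, applied to reachability under $S$ on $G/B$, the points $b_iB$ and $b_jmB$ have the same $S$-orbit. That is, $O_i=O_jm$.

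As $m$ normalizes $P_{Z_j}$, it follows that $O_iP_{Z_j}=O_i$ for every $j$. An open set that is right invariant under a subgroup is right invariant under its closure. This proves (7).

*Step 2: the action of $H$.* Assume that all the indices equal $k$. On $G/P_*$, write $y\rightsquigarrow y'$ if $y'\in\operatorname{cl}(Hy)$. This preorder is preserved by the right action of $F$. Put $y_i=a_iP_*$, and define a preorder on $I$ by
$$i\preceq j\iff y_i\rightsquigarrow y_j\sigma\ \text{ for some }\sigma\in F.$$

Let $U_i^+$ and $U_i^-$ be the images in $\mathfrak g/\mathfrak h$ of the Lie algebras of $a_iP_{Z_i}a_i^{-1}$ and $a_iN_{Z_i}^-a_i^{-1}$. They are the sums of the generalized eigenspaces of $h_i$ on $\mathfrak g/\mathfrak h$ for the eigenvalues of modulus at least $1$ and less than $1$, respectively. So they are complementary, and $\dim U_i^-=k$.

Suppose that $U_i^++U_j^-=\mathfrak g/\mathfrak h$. Then
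$$N_{Z_j}^-\times H\times P_{Z_i}\to G,\qquad(\nu,h,p)\mapsto\nu\,a_j^{-1}ha_i\,p,$$
is a submersion at $(e,e,e)$. Its image therefore meets the dense set $N_{Z_j}^-K_{\mathfrak a}P_{Z_j}$. Consequently $hy_i=a_j\nu mP_*$ for some $h\in H$, $\nu\in N_{Z_j}^-$ and $m\in K_{\mathfrak a}$. Since $m^{-1}\gamma_jm\in P_*$,
$$h_j^rh\,y_i=a_j(\gamma_j^r\nu\gamma_j^{-r})mP_*\longrightarrow y_jm\qquad(r\to\infty).$$
Thus $i\preceq j$.

Call the equivalence classes of $\preceq$ *blocks*. Lemma 2.3, applied to one representative of each block, shows that there are at most $\binom nk$ blocks.

*Step 3: a block has at most $\kappa$ elements.* Fix $i_0$ in a block. By Lemma 2.4, for each $j$ in the block there is $\sigma\in F$ with $y_{i_0}\rightsquigarrow y_j\sigma\rightsquigarrow y_{i_0}$. Using (6), we may therefore assume that $y_i\rightsquigarrow y_j$ for all $i,j$ in the block.

Suppose that $O_i=O_j$ for two indices in the block. There are $h\in H$ and $p\in P_*$ with $ha_ip$ arbitrarily close to $a_j$. Since $c_ja_j=b_j$ lies in the open set $O_i$, we can choose them with $c_jha_ip\in O_i$. By (7),
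$$c_jh\in O_ia_i^{-1}\subset Sc_iH.$$
So $x_j\in Sx_i$. By symmetry $x_i\in Sx_j$, and hence $i=j$. The sets $O_i$ are thus distinct within a block, which proves item 1.

*Step 4: final points.* Suppose that $|I|>\kappa$. Fix an index $1\in I$ and write $O_i=O_1m_i$, as in (7). A finite intersection of open dense sets is nonempty, so there is $c\in G$ such that $ca_i\in N^-m_i'B$ for all $i$, with $m_i'\in K_{\mathfrak a}$.

There are distinct $i,j$ such that $m_im_i'^{-1}$ and $m_jm_j'^{-1}$ have the same class in $F$. Let $m$ represent this class. Take $Z\in\mathfrak a^+$ and put $c(t)=b_1m\exp(tZ)c$. As $t\to\infty$,
$$c(t)a_iB\longrightarrow b_1m_iB\subset O_i,\qquad c(t)a_jB\longrightarrow b_1m_jB\subset O_j.$$
By (7), $c(t)H\in Sx_i\cap Sx_j$ for large $t$. The inequivalent points $x_i$ and $x_j$ therefore cannot both be final. $\square$

### 3.3 The general case

By Lemma 2.2 and summation over $k$, item 1 of Theorem 3.1 follows from the next result. It applies to every open subsemigroup, whether or not it comes from a control system.

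**3.9 Theorem:** *Let $G$ be a connected Lie group with $\kappa=\kappa(G)<\infty$, $S$ an open subsemigroup, $H$ a closed subgroup, and $n=\dim G/H$. A family of pairwise inequivalent regular loops on $G/H$ has at most $\kappa\binom nk$ members of index $k$, and at most $\kappa$ final members.*

**Proof:** It suffices to consider a finite family $(x_i,g_i)$. Let $R$ be the radical of $G$.

For any closed normal subgroup $R^*$, let $\pi:G/H\to\bar M=G/\operatorname{cl}(HR^*)$ be the projection. Then
$$y\in SR^*x\iff\pi(y)\in S\pi(x). \tag{8}$$
Indeed, for $x=cH$, the open set $SR^*cH=Sc\,HR^*$ is right invariant under $HR^*$, and hence under its closure.

Suppose that $R^*\supset R$ satisfies:

- (a) the semisimple group $G/R^*$ has finite center, and $\kappa(G/R^*)=\kappa$;
- (b) $SR^*x_i=SRx_i$ for every $i$.

By (8) and (b), two of our loops are $SR$-equivalent exactly when their projections are equivalent for the open semigroup $SR^*/R^*$. The filtration
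$$0\subset T_x(Rx)\subset\ker(d\pi)_x\subset T_xM$$
is $G$-invariant. Let $n_1,n_2,n_3$ be the dimensions of its successive quotients. The index of a loop splits accordingly as $k_1+k_2+k_3$, with $0\le k_j\le n_j$.

By Proposition 3.8, the loops with a given triple $(k_1,k_2,k_3)$ lie in at most $\kappa\binom{n_3}{k_3}$ classes for $SR$. By Corollary 3.6, each class contains at most $\binom{n_1}{k_1}$ of them. Since $\binom{n_2}{k_2}\ge1$, the number of loops of index $k$ is at most
$$\kappa\sum_{k_1+k_2+k_3=k}\binom{n_1}{k_1}\binom{n_2}{k_2}\binom{n_3}{k_3}=\kappa\binom nk.$$
Final points project to final points, so the same two results bound the number of final loops by $\kappa$.

If $G/R$ has finite center, we can take $R^*=R$, and the theorem is proved in that case. We now use that case to construct $R^*$ in general.

The center $\mathcal Z$ of $\bar G=G/R$ lies in $K_{\mathfrak a}$. Since $\kappa<\infty$, the subgroup $\mathcal Z_1=\mathcal Z\cap(K_{\mathfrak a})_0$ has finite index in $\mathcal Z$.

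*Claim.* For each $g\in\bar G$ there is a connected Lie subgroup $J\subset\bar G$, compact modulo its radical, that contains $\mathcal Z_1$ and a positive power of $g$.

To prove the claim, use the decomposition (5) and the associated element $Y_0$. The commuting elements $Z$ and $Y_0$ are $\operatorname{ad}$-diagonalizable over $\mathbb R$. After a conjugation, their span $\mathfrak b$ lies in $\mathfrak a$.

Let $K_{\mathfrak b}$ be the centralizer of $\mathfrak b$ in $K$. The centralizer of $\mathfrak b$ in $\operatorname{Ad}\bar G$ is reductive, contains $\operatorname{Ad}g_e$, and has $\operatorname{Ad}K_{\mathfrak b}$ as a maximal compact subgroup. After a further conjugation fixing $\mathfrak b$, we may thus assume that $g_e\in K_{\mathfrak b}$.

The group $K_{\mathfrak b}/\mathcal Z$ is compact, and $\mathcal Z_1\subset(K_{\mathfrak a})_0\subset(K_{\mathfrak b})_0$. Hence $K_{\mathfrak b}$ has finitely many components, and a positive power of $g_e$ lies in $(K_{\mathfrak b})_0$. Let $N'$ be the connected nilpotent subgroup corresponding to the positive eigenvalues of $\operatorname{ad}Y_0$. It contains $\exp Y$, and
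$$J=(K_{\mathfrak b})_0\exp(\mathfrak b)N'$$
has the required properties. This proves the claim.

Apply the claim to the image $\bar g_i$ of $g_i$, and let $\bar x_i$ be the image of $x_i$ in $G/\operatorname{cl}(HR)$. The open subsemigroup $(SR/R)\cap J$ of $J$ acts on $J\bar x_i$. It contains a power of $\bar g_i$, which fixes every point $z\bar x_i$ with $z\in\mathcal Z_1$.

Since $J$ modulo its radical has finite center, these points fall into finitely many equivalence classes, by the case already proved. The central group $\mathcal Z_1$ permutes the classes. Intersecting the stabilizers for the finitely many $i$, we obtain a subgroup $\mathcal Z_2\subset\mathcal Z_1$ of finite index such that $\mathcal Z_2\bar x_i\subset S\bar x_i$ for all $i$.

Let $R^*$ be the preimage of $\mathcal Z_2$ in $G$. Property (b) follows from (8) applied to $R$. Property (a) holds because $\mathcal Z_2$ has finite index in $\mathcal Z$ and lies in $(K_{\mathfrak a})_0$. $\square$

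### 3.4 Systems attaining the bounds

It remains to give the examples. In each of them we use a standard fact: a connected open set on which $0$ is interior to the set of available velocities lies in a single control set.

**The solvable bound.** Take $n$ independent systems of the form (1),
$$\dot z_j=1+u_jz_j,\qquad |u_j|\le1,\qquad j=1,\dots,n.$$
The system group is the $n$-th power of the two dimensional solvable group, and the LARC holds. Each of the $2^n$ components of $\{|z_j|>1\text{ for all }j\}$ lies in a control set. These control sets are distinct, since a coordinate can cross $0$ only upwards. One of them, $[1,\infty)^n$, is positively invariant.

Every control set with nonempty interior has an index, and the bounds $\binom nk$ add up to $2^n$. Hence each of these bounds is attained. This completes the proof of Theorem 3.2.

**The general bound.** On $(\mathbb R/2\pi\mathbb Z)\times\mathbb R^{n-1}$, consider
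$$\dot\theta=\sin\kappa\theta+\tfrac12u_1,\qquad\dot z_j=1+u_jz_j\quad(2\le j\le n),\qquad u\in[-1,1]^n.$$
The system group $G$ is the product of the $\kappa$-fold cover of $\mathrm{PSL}(2,\mathbb R)$ and $n-1$ copies of the two dimensional solvable group. So $\kappa(G)=\kappa$.

The set $\{|\sin\kappa\theta|<\frac12,\ |z_j|>1\text{ for all }j\}$ has $2^n\kappa$ components, each contained in a control set. The points where $\sin\kappa\theta=\pm1$ cut the circle into $2\kappa$ arcs that are alternately positively and negatively invariant. Together with the preceding example, this shows that the control sets are distinct.

The $\kappa$ components of
$$\{|\sin\kappa\theta|\le\tfrac12,\ \cos\kappa\theta<0\}\times[1,\infty)^{n-1}$$
are positively invariant control sets. As before, all the index bounds are attained.

**The case $\kappa(G)=\infty$.** Let $M=(G/R)/B$. It covers the maximal flag manifold of $G/R$, with infinite deck group $F$. Let $X\in\mathfrak g$ project to an element of $\mathfrak a^+$. The base point of $M$ is a hyperbolic sink for $X$. It therefore has a small compact neighborhood $W$ with smooth boundary, along which $X$ points strictly inwards, such that the sets $W\sigma$, $\sigma\in F$, are disjoint.

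Let $X_1,\dots,X_r$ be a basis of $\mathfrak g$, and consider the $G$-system given by $X+\sum_ju_jX_j$ with $|u_j|\le\delta$. For small $\delta>0$, the set $W$ is positively invariant. So is each $W\sigma$, because the deck transformations commute with $G$.

Near the sink in $W\sigma$, zero is interior to the set of velocities. That sink is thus an interior point of a control set, which is contained in $W\sigma$. This completes the proof of Theorem 3.1. $\square$

**3.10 Remark:** Neither the LARC nor the restriction to nonempty interior can be dropped. Take $|u|\le1$. The system $\dot x=u\sin x$ on $\mathbb R$ generates an abelian Lie algebra and has infinitely many open control sets. The nilpotent system $\dot x=u$, $\dot y=x^2$ satisfies the LARC and has a different control set through each point $(0,y)$. It has none with nonempty interior, so the hypotheses of our theorems do not imply existence.

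**3.11 Remark:** Consider a nonexplosive diffusion $dx=f_0(x)\,dt+\sum_{j=1}^m f_j(x)\circ dW_j$ and the associated system $f_0+\sum_ju_jf_j$, $u\in\mathbb R^m$. Under the LARC, each ergodic stationary distribution is supported on a positively invariant control set, and each such set carries at most one [16]. Hence the diffusion has at most $\kappa(G)$ ergodic stationary distributions when the associated system is a $G$-system with $\kappa(G)<\infty$, and at most one when it is solvable.
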